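# Exact label complexity of multi-class nonparametric active learning, from full labels to yes/no questions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ndjia Njike and Siebert (2022) bounded the number of labels needed for multi-class active learning under a margin condition, a local smoothness condition and a doubling condition. We determine this number up to a constant factor, jointly in the accuracy, the confidence, the number $M$ of classes and the constants of the assumptions. Our upper bound holds in every separable metric space, without the doubling condition. The result also covers weaker oracles, which are shown a list of $b$ classes and reveal the label only when it is on the list. With full labels, the complexity does not depend on $M$, its main term has no logarithmic factor, and the cost of confidence is additive. For fixed confidence and small enough error, yes/no questions ($b=1$) are as good as full labels, up to a factor independent of $M$.

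## 1 Introduction

An active learner receives unlabeled data and pays an oracle for information about the labels it chooses. Its label complexity is the number of requests it needs to reach excess risk $\epsilon$ with probability $1-\delta$. In the nonparametric setting, with smoothness $\alpha$, margin exponent $\beta$ and dimension $d$, this number is governed by
$$\theta=\frac{2\alpha+d-\alpha\beta}{\alpha(\beta+1)}.$$
For $M$ classes and $\alpha\beta<d$, the `MKAL` algorithm of Ndjia Njike and Siebert (2022, Theorem 5.1, with equations (48) and (98)) uses a number of labels of order
$$\epsilon^{-\theta}\,\log\frac{M}{\epsilon\delta}\,\log\frac1{\epsilon\delta}.\tag{1}$$

This guarantee has several limitations. It grows with $M$, and the confidence multiplies the whole rate. It requires a doubling marginal, and a pool of about $n^{d/(2\alpha)}$ points or more for a budget $n$. It also assumes that the annotator names one class out of $M$ at unit cost. When there are many classes, it is more realistic to propose a list of $b$ classes and accept the answer "none of these".

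We solve the problem for every $1\le b\le M$; the usual oracle is $b=M$. For $0<\alpha\beta<d$, small $\epsilon$, and fixed constants in the assumptions, the minimax number of requests is of exact order
$$\epsilon^{-\theta}\Big(1+\frac Mb\,\epsilon^{\frac1{\beta+1}}\Big)+\Big(\chi(\epsilon)+\frac Mb\,\epsilon^{-\frac{\alpha+d-\alpha\beta}{\alpha+d}}\Big)\log\frac1\delta,\qquad
\chi(\epsilon)=\begin{cases}\epsilon^{-\frac2{\beta+1}}&\beta<1,\\ \epsilon^{-1}\log\frac1\epsilon&\beta=1,\\ \epsilon^{-\frac{2\alpha+d-\alpha\beta}{\alpha+d}}&\beta>1.\end{cases}\tag{2}$$
This improves on (1) in three ways.

- **Full labels.** The complexity is $\epsilon^{-\theta}+\chi(\epsilon)\log(1/\delta)$ for every $M$, and $\chi(\epsilon)$ is polynomially smaller than $\epsilon^{-\theta}$.
- **Yes/no questions.** Recovering each label class by class multiplies (1) by up to $M-1$. For fixed $\delta$, the true price is $1+M\epsilon^{1/(\beta+1)}$.
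- **Hypotheses.** The doubling condition and the requirement of $n^{d/(2\alpha)}$ unlabeled points both disappear. Our pool size is optimal up to one logarithmic factor.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 describes the algorithm, Section 5 states the upper and lower bounds, and Section 6 concludes. The longer proofs are in the Supplementary Materials.

## 2 Related works

**Active learning.** Following Castro and Nowak (2008), Minsker (2012) and Locatelli et al. (2017) identified the exponent $\theta$ for two classes, under Hölder smoothness and a strong density assumption. Their upper and lower bounds differ by logarithmic factors. We keep their strategy of refining only the cells whose label is uncertain. As in Dasgupta and Hsu (2008), our cells are built from unlabeled data.

**Nearest neighbors.** Chaudhuri and Dasgupta (2014) proposed to measure smoothness by the mass of balls, and Györfi and Weiss (2021) obtained passive multi-class rates under a condition of this kind. Ndjia Njike and Siebert (2021) state the active rate under such a condition without doubling, up to logarithms, for two classes and a known marginal, together with a lower bound. Like Kontorovich et al. (2016), Hanneke (2018) and `MKAL`, we output a 1-NN rule on inferred labels.

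**Multiclass classification.** Kpotufe et al. (2022) treat Hölder regression functions, allow ties between classes, and adapt to $\alpha$. Their label complexity carries a factor $\log^3(n)\log(Mn/\delta)$. Ndjia Njike and Siebert (2023) treat cost-sensitive problems up to logarithms; one interaction there may reveal the costs of many classes.

**Partial feedback.** Hu et al. (2019) studied active learning from binary questions empirically. Arnal et al. (2024) studied mode estimation from such questions, and Hutton et al. (2026) studied PAC learning. For finite hypothesis classes with bandit or list feedback, Erez et al. (2024, 2026) and Erez and Koren (2025) showed that sparsity of the rewards reduces the dependence on the number of classes. We use the same fact, namely that class probabilities sum to one.

Our class selection builds on median elimination (Even-Dar et al., 2002) and on the variance-dependent version of Lu et al. (2021). We need a variant that handles lists, has no iterated logarithm, and has an exponential tail at every error size.

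## 3 Notations and assumptions

### 3.1 General notations

Let $(\mathcal X,\rho)$ be a separable metric space and $\mathcal Y=\{1,\dots,M\}$, with $M\ge2$. A distribution $P$ on $\mathcal X\times\mathcal Y$ has marginal $\mu$ and regression function $\eta_y(x)=P(Y=y\mid X=x)$. The excess risk of a classifier $f$ is
$$\mathcal E(f)=\int\big(\max_y\eta_y(x)-\eta_{f(x)}(x)\big)\,d\mu(x).$$
For a vector $p$, the margin $\zeta(p)$ is the difference between its two largest coordinates, and $\|p\|$ is its sup-norm. Note that $|\zeta(p)-\zeta(p')|\le2\|p-p'\|$. Open and closed balls are written $B(x,r)$ and $\bar B(x,r)$.

### 3.2 Assumptions

Fix $0<\alpha\le1$, an integer $d\ge1$, $\beta\ge0$ and $C,L\ge1$. Only the ratio $D=d/\alpha$ will matter.

**Assumption 1** (margin). For all $t>0$,
$$\mu\{x:\zeta(\eta(x))\le t\}\le Ct^\beta.\tag{H1}$$

**Assumption 2** (smoothness). For all $x,z\in\operatorname{supp}\mu$,
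$$\|\eta(x)-\eta(z)\|\le L\,\mu\big(B(x,\rho(x,z))\big)^{1/D}.\tag{H2}$$

Let $\mathcal P$ be the class of distributions satisfying both.

Ndjia Njike and Siebert (2022) also assume the doubling condition $\mu(\bar B(x,r))\le C_{db}\,\mu(\bar B(x,r/2))$. They use closed balls in their main text and open balls in their proofs. Under doubling, the closed-ball form of (H2) implies ours with constant $LC_{db}^{1/D}$. Our upper bound therefore covers their class under either reading.

### 3.3 Active learning procedure

The pool $(X_i,Y_i)_{i\le w}$ is i.i.d. with law $P$, and the learner sees the $X_i$. A *request* is a pair $(i,S)$, with $S\subset\mathcal Y$ and $|S|\le b$. The answer is $Y_i$ if $Y_i\in S$, and "none" otherwise. An index may be used several times; its label does not change, and every request is counted.

The learner may randomize. It makes at most $n$ adaptive requests and outputs a classifier $\hat f$. It is *$(\epsilon,\delta)$-correct* for $P$ if $\mathcal E(\hat f)\le\epsilon$ with probability at least $1-\delta$.

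### 3.4 Specific notations

Throughout, $\epsilon,\delta\in(0,\frac12)$ and $\beta\le D$. The symbols $\lesssim$ and $\asymp$ hide factors that depend only on $D$ and $\beta$. Define
$$\Delta=\Big(\frac\epsilon C\Big)^{\frac1{\beta+1}},\qquad\Gamma=(\epsilon L^D)^{\frac1{D+1}},\qquad N(t)=Ct^\beta\Big(\frac Lt\Big)^D,\qquad\kappa(t)=\frac1{t^2}+\frac M{bt},$$
$$I=\int_\Delta^{2\Gamma}\Big(\frac t\Delta\Big)^{\beta+1}\kappa(t)\,\frac{dt}t,\qquad\Psi=N(\Delta)\kappa(\Delta)+I\log\frac1\delta.\tag{3}$$
Informally, $N(t)$ counts the regions of margin about $t$ that must be labeled separately, and $\kappa(t)$ is the cost of labeling one of them. We have $(t/\Delta)^{\beta+1}\le N(t)$ exactly when $t\le\Gamma$. Since $N(\Delta)\ge1$, it follows that $\Delta\le\Gamma$.

The algorithm uses the scales $\gamma_j=8^{j-J}$, $0\le j\le J$, where the integer $J$ is fixed by $\Delta/4096<\gamma_0\le\Delta/512$. With $v=\lfloor w/2\rfloor$, put
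$$s_j=\Big(\frac{\gamma_j}{16L}\Big)^D,\quad k_j=\Big\lceil\frac{vs_j}2\Big\rceil,\quad Q_j=2C(8\gamma_j)^\beta,\quad a_j=3(\beta+1)j+2,\quad\Lambda=2\log\frac2\delta.$$

## 4 The SLAL algorithm

`SLAL` (Short-List Active Learning) has two subroutines. `Cells` builds nested partitions of $\{1,\dots,v\}$, one for each level $j$, and gives each cell $c$ a weight $\pi_c$. `Tournament` finds a nearly most frequent class in a cell and estimates its frequency.

**Algorithm 1: `SLAL`**

1. Run `Cells`. All cells of level $J$ are *active*.
2. For $j=J,\dots,0$:
   - For each active cell $c$ of level $j$, set
   $$\omega_c=\min\{1,\,96\,\pi_c\gamma_j/\epsilon\},\qquad\ell_c=\lceil a_j+\Lambda\omega_c\rceil.$$
   Compute $(\hat y_c,\hat\tau_c)=\texttt{Tournament}(c,\mathcal Y,\gamma_j,\ell_c)$, then $(\hat y'_c,\hat\tau_c')=\texttt{Tournament}(c,\mathcal Y\setminus\{\hat y_c\},\gamma_j,\ell_c)$. Call $c$ *undecided* if $\hat\tau_c-\hat\tau_c'\le4\gamma_j$.
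   - If $j\ge1$, select an inclusion-maximal family of undecided cells of level $j$ with total weight at most $2Q_j$. Their subcells of level $j-1$ become active.
   - *Close* every active cell $c$ of level $j$ that was not selected: all its points receive the label $\hat y_c$.
3. Output the 1-NN rule on $X_1,\dots,X_v$ with these labels.

### 4.1 Cells subroutine

Neighbors are always taken among $X_1,\dots,X_v$, with ties broken by index. In step 1 below, a representative counts as its own first neighbor.

**Algorithm 2: `Cells`**

Start from the singletons, viewed as level $-1$. For $j=0,\dots,J$:

1. Represent each cell $c$ of level $j-1$ by $X_{\min c}$. Let $\mathcal N(c)$ be the family of cells of level $j-1$ that contain one of the $k_j$ nearest neighbors of this representative.
2. Choose greedily a maximal family of *leaders* $c$ whose families $\mathcal N(c)$ are pairwise disjoint.
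3. Give each leader $c$ the cells of $\mathcal N(c)$. Give each remaining cell $c'$ to a leader $c$ with $\mathcal N(c')\cap\mathcal N(c)\ne\emptyset$.
4. For each leader, merge the cells given to it into one cell of level $j$.

A single level resembles the threshold blocking of Higgins et al. (2016). By construction, a cell of level $j$ has at least $k_j$ indices. This property takes the place of the doubling condition.

Let $X_{\iota(x)}$ be the nearest neighbor of $x$. For a cell $c$, define
$$V_c=\{x:\iota(x)\in c\},\qquad\pi_c=\frac{|c|+\#\{v<i\le2v:X_i\in V_c\}}{2v}.$$
At level $j\ge0$, the weights sum to one and each is at least $s_j/4$.

### 4.2 Tournament subroutine

Let $p_c$ be the empirical distribution of the hidden labels $(Y_i)_{i\in c}$. A *sweep* of a set $A\subset\mathcal Y$ draws an independent uniform index from $c$ and presents $A$ to the oracle in $\lceil|A|/b\rceil$ lists. It thus reveals $(\mathbb 1_{Y=y})_{y\in A}$ for a fresh draw $Y\sim p_c$.

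**Algorithm 3: `Tournament`$(c,A,\gamma,\ell)$**

Write $\gamma=2^{-\bar r}$ and $m_r=2^{15+r}\ell/\gamma$.

1. Make $m_0$ sweeps of $A$, obtaining frequencies $\tilde p_y$. Class $y\in A$ enters at round $r(y)=\min\{r\ge0:\tilde p_y\le2^r\gamma\}\le\bar r$.
2. For $r=0,\dots,\bar r$, let $A_r$ consist of the entrants of round $r$ and the survivors of round $r-1$. Make $m_r$ new sweeps of $A_r$. If $r<\bar r$, the $\lceil|A_r|/4\rceil$ classes most frequent in these sweeps survive.
3. Return the class $\hat y\in A_{\bar r}$ most frequent in the last round, and its frequency $\hat\tau$.

Frequent classes have larger variance, so they skip the early rounds. This is affordable because there are few of them.

## 5 Theoretical properties of `SLAL`

### 5.1 Main idea

Requiring every cell to be labeled correctly would cost a factor $\log\frac1{\epsilon\delta}$. We let cells fail, and control the total damage. For an active cell $c$ of level $j$, with $p=p_c$, let
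$$E_c=\max\Big\{\max_yp_y-p_{\hat y_c},\ \big|\hat\tau_c-\max_yp_y\big|,\ \big|\hat\tau'_c-\max_{y\ne\hat y_c}p_y\big|\Big\}.$$
Call $c$ *accurate* if $E_c\le\gamma_j$, and set
$$Z=\sum_{c\text{ active and inaccurate}}\pi_cE_c,$$
where the sum runs over all levels. With more than two classes, a failure can be expensive even where the margin is small. This is why we control the whole tail of $E_c$.

Call the labeled pool *good* if there is a set $\mathcal X_0$ with $\mu(\mathcal X_0)\ge1-\epsilon/2$ such that, at every level $j\ge0$:

- **(G1)** $\|\eta(x)-p_c\|\le\gamma_j$ for each cell $c$ and each $x\in V_c\cap\mathcal X_0$;
- **(G2)** $\mu(V_c)\le4\pi_c$ for each cell $c$;
- **(G3)** the cells with $\zeta(p_c)\le6\gamma_j$ have total weight at most $Q_j$.

### 5.2 Preliminary result

**Proposition 5.1.** *If the pool is good, the output of `SLAL` satisfies $\mathcal E(\hat f)\le\frac34\epsilon+24Z$.*

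*Proof.* The sets $V_c$ of the closed cells partition $\mathcal X$. If $c$ is closed at level $j$, then (G1) bounds the pointwise excess risk on $V_c\cap\mathcal X_0$ by $E_c+2\gamma_j$. We add up such pointwise bounds with weights $\pi_c$, over three kinds of closed cells.

*Inaccurate cells.* Here $E_c+2\gamma_j\le3E_c$, so they contribute at most $3Z$.

*Accurate cells that are not undecided.* Here $\max_yp_y-\max_{y\ne\hat y_c}p_y>2\gamma_j$. By (G1), $\hat y_c$ is the Bayes label on $V_c\cap\mathcal X_0$. They contribute nothing.

*Accurate undecided cells.* If $\hat y_c$ maximizes $p_c$, then $\zeta(p_c)\le6\gamma_j$. Otherwise $\zeta(p_c)\le E_c\le\gamma_j$. By (G3), the accurate undecided cells of level $j$, closed or not, weigh at most $Q_j$. The closed ones therefore contribute at most $3\gamma_jQ_j$.

Suppose that one of them is closed at a level $j\ge1$. By maximality, this cell and the selected family together weigh more than $2Q_j$. The inaccurate cells of level $j$ then weigh more than $Q_j$, so their share of $Z$ is at least $\gamma_jQ_j$. Hence the third kind contributes at most $3Z+3\gamma_0Q_0$ in total.

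By (G2), $\mathcal E(\hat f)\le\epsilon/2+24Z+12\gamma_0Q_0$. Finally, $12\gamma_0Q_0=24\cdot8^\beta(\gamma_0/\Delta)^{\beta+1}\epsilon\le\epsilon/4$. $\square$

### 5.3 Main results

**Theorem 5.1** (Label complexity of `SLAL`). *Let $\alpha\beta\le d$, $1\le b\le M$ and $\epsilon,\delta\in(0,\frac12)$. There is a constant $K_1$, depending only on $d/\alpha$ and $\beta$, for which the following holds in every separable metric space.*

***If*** $\ n\ge K_1\Psi$,

***and*** $\ w\ge K_1L^D\Delta^{-D-2}\log(w/\delta)$,

***then*** *`SLAL` never makes more than $n$ requests, and it is $(\epsilon,\delta)$-correct for every $P\in\mathcal P$.*

**Theorem 5.2** (Matching lower bound). *Let $0<\alpha\beta<d$, $L\ge4$ and $C\ge1$. There are a compact set $\mathcal X\subset\mathbb R^d$, a doubling probability $\mu$ on it, and constants $K_2(D,\beta)>0$ and $\epsilon_0(D,\beta,L,C)>0$ such that the following holds for all $M$, $b$, $w$, all $\epsilon\le\epsilon_0$ and all $\delta\le\frac18$.*

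***If*** *a learner with budget $n$ is $(\epsilon,\delta)$-correct for every $P\in\mathcal P$ with marginal $\mu$,*

***then*** $\ n\ge K_2\Psi\ $ *and* $\ w\ge K_2L^D\Delta^{-D-2}$.

Formula (2) follows by evaluating $I=\frac C\epsilon\int_\Delta^{2\Gamma}\big(t^{\beta-2}+\frac Mbt^{\beta-1}\big)dt$.

The lower bound uses a known doubling marginal in $\mathbb R^d$, so it applies in the setting of `MKAL`. It confirms the minimax exponent expected by Ndjia Njike and Siebert (2022). For fixed $\delta$, their requirement of $n^{D/2}$ unlabeled points is polynomially larger than ours whenever $D(D-\beta)>4$.

Their theorem also states a sup-norm bound for an estimate of $\eta$. It is proved there at points of small margin (Lemma A.10), as a step towards the risk bound. Our results concern the risk bound.

## 6 Conclusions and perspectives

The minimax number of requests is $\Psi$, up to a factor that depends only on $d/\alpha$ and $\beta$. For fixed confidence, lists of length $b$ are as useful as full labels exactly when $b\gtrsim M\Delta$. Like `MKAL`, our algorithm takes the smoothness and margin parameters as input. We leave open whether (3) can be attained without knowing them. The numerical constants have not been optimized, and we report no experiments.

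# Supplementary Materials

## A Missing proofs

Section A.1 collects elementary tools. Sections A.2 and A.3 prove Theorems 5.1 and 5.2.

### A.1 Technical lemmas

**Lemma A.1** (Chernoff bounds; see Dubhashi and Panconesi, 2009). *Let $S$ be a sum of independent Bernoulli variables. Then $\mathbb P(S\le\mathbb ES/2)\le e^{-\mathbb ES/8}$, and $\mathbb P(S\ge2a)\le e^{-a/3}$ for every $a\ge\mathbb ES$.*

**Lemma A.2.** *Let $\hat p$ be the empirical distribution of $m$ independent labels, and let $\bar p=\mathbb E\hat p$. Then $\mathbb P(\|\hat p-\bar p\|>m^{-1/2}+u)\le e^{-2mu^2}$ for all $u>0$.*

*Proof.* We have $\mathbb E\|\hat p-\bar p\|\le(\sum_y\operatorname{Var}\hat p_y)^{1/2}\le m^{-1/2}$. Changing one label changes $\|\hat p-\bar p\|$ by at most $1/m$, so McDiarmid's inequality applies. $\square$

**Lemma A.3.** *Let $\phi(t)=\kappa(t)\min\{N(t),(t/\Delta)^{\beta+1}\}$. Let $t_j=t_0\varrho^j$, where $t_0\asymp\Delta$ and $\varrho>1$ depends only on $\beta$. Then $\sum_{j\ge0}\phi(t_j)\asymp I$. The same holds if the sum is stopped at any index with $t_j\ge\Gamma$.*

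*Proof.* We have $\phi(t)\asymp\phi(t')$ whenever $t\asymp t'$. Hence the full sum is of order $\int_\Delta^\infty\phi(t)\,dt/t$. The part of this integral over $[\Delta,2\Gamma]$ is of order $I$.

On $[\Gamma,\infty)$, the function $t\phi(t)=t\kappa(t)N(t)$ is nonincreasing. The rest of the integral is thus at most $\phi(2\Gamma)\lesssim I$. For the same reason, the terms after an index with $t_j\ge\Gamma$ add up to $\lesssim\phi(t_j)$. $\square$

### A.2 Detailed proof of Theorem 5.1

We analyze `Tournament`, show that the pool is good with high probability, bound $Z$, and count the requests.

#### A.2.1 Label complexity in one cell

**Lemma A.4.** *Fix the labeled pool, a cell $c$, a nonempty set $A\subset\mathcal Y$, and integers $\bar r\ge0$ and $\ell\ge1$. Write $\gamma=2^{-\bar r}$, $p=p_c$ and $p^*=\max_{y\in A}p_y$. Then `Tournament`$(c,A,\gamma,\ell)$ makes at most $2^{19}\ell\kappa(\gamma)$ requests, and for every $t\ge1$,*
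$$\mathbb P\big(\max\{p^*-p_{\hat y},\,|\hat\tau-p^*|\}>t\gamma\big)\le\tfrac12e^{-\ell t}.$$

*Proof.* **Cost.** We have $\sum_rm_r\le2m_0/\gamma$. Since $2^{r(y)}\le1+2\tilde p_y/\gamma$ and $\sum_y\tilde p_y\le1$, we also have $\sum_ym_{r(y)}\le m_0(M+2/\gamma)$.

Let $T=\sum_r|A_r|m_r$. With $A_{-1}=\emptyset$,
$$|A_r|\le\tfrac14|A_{r-1}|+1+\#\{y:r(y)=r\}.$$
Multiply by $m_r=2m_{r-1}$ and sum over $r$. This gives $T\le T/2+m_0(M+4/\gamma)$. The number of requests is therefore at most
$$m_0\Big(\frac Mb+1\Big)+\frac Tb+\sum_rm_r\le m_0\Big(\frac{3M}b+\frac{11}\gamma\Big)\le2^{19}\ell\kappa(\gamma).$$

**A good class reaches the last round.** We show that
$$\max_{y\in A_{\bar r}}p_y\ge p^*-t\gamma/4\tag{4}$$
except with probability $6e^{-4\ell t}$. We may assume $p^*>t\gamma/4$.

Let $y^*\in A$ satisfy $p_{y^*}=p^*$. By Lemma A.1, $\tilde p_{y^*}\ge p^*/2$ except with probability $e^{-m_0p^*/8}\le e^{-4\ell t}$. Condition on such an outcome of step 1, and put $r^*=r(y^*)$. Then $p^*\le2^{r^*+1}\gamma$.

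Consider a round $r=r^*+i<\bar r$, with $i\ge0$, and condition on the past. Let $y'$ maximize $p$ on $A_r$, and put $u_i=(7/8)^it\gamma/32$. Take $y\in A_r$ with $p_y<p_{y'}-u_i$. By the exponential Markov inequality, the probability that $y$ is seen at least as often as $y'$ in this round is at most
$$\inf_{\lambda>0}\big(1-p_y-p_{y'}+p_ye^\lambda+p_{y'}e^{-\lambda}\big)^{m_r}=\big(1-(\sqrt{p_{y'}}-\sqrt{p_y})^2\big)^{m_r}\le\exp\Big(-\frac{m_ru_i^2}{4p^*}\Big).$$
Moreover, $m_ru_i^2/(4p^*)\ge4(49/32)^i\ell t^2\ge(4+2i)\ell t$.

Suppose every survivor is more than $u_i$ below $p_{y'}$. Then at least $|A_r|/4$ such classes were seen at least as often as $y'$. By Markov's inequality, this has probability at most $4e^{-(4+2i)\ell t}$. These probabilities sum to at most $5e^{-4\ell t}$. Since $y^*\in A_{r^*}$ and $\sum_iu_i\le t\gamma/4$, we obtain (4).

**Last round.** Here $m_{\bar r}=2^{15}\ell/\gamma^2$. By Lemma A.2 with $u=t\gamma/8$, all frequencies are within $t\gamma/4$ of their means, except with probability $e^{-4\ell t}$. Together with (4), this gives $p^*-p_{\hat y}\le3t\gamma/4$ and $|\hat\tau-p^*|\le t\gamma/2$. The total failure probability is at most $7e^{-4\ell t}\le\frac12e^{-\ell t}$. $\square$

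#### A.2.2 The pool is good

**Lemma A.5.** *Under the condition on $w$ in Theorem 5.1, with $K_1$ large enough, the pool is good with probability at least $1-\delta/2$.*

*Proof.* Recall that $\gamma_0\asymp\Delta$ and $\Delta^{-D-2}\ge1/\epsilon$. For $K_1$ large, the condition on $w$ thus implies
$$w\ge\max\{J+1,1/\epsilon\},\qquad vs_0\gamma_0^2\ge64\log(12w^2/\delta).\tag{5}$$

By separability, $\mu(\operatorname{supp}\mu)=1$. For $x$ in the support, let $r_j(x)=\inf\{r:\mu(\bar B(x,r))\ge s_j\}$, as in Chaudhuri and Dasgupta (2014). The closed ball of this radius has mass at least $s_j$, and the open ball has mass at most $s_j$. By (H2),
$$\|\eta(z)-\eta(x)\|\le\gamma_j/16\qquad\text{for all }z\in\bar B(x,r_j(x))\cap\operatorname{supp}\mu.\tag{6}$$
Put $\mathcal X_0=\{x\in\operatorname{supp}\mu:\|\eta(x)-\eta(X_{\iota(x)})\|\le\gamma_0/16\}$. We use five events.

1. *For all $i\le2v$ and all $j$, the $k_j$ nearest neighbors of $X_i$ lie in $\bar B(X_i,r_j(X_i))$.* Given $X_i$, the number of points among $X_1,\dots,X_v$ in this ball dominates a $\mathrm{Bin}(v,s_j)$ variable. The failure probability is at most $2v(J+1)e^{-vs_0/8}$.

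2. *$\mu(\mathcal X_0)\ge1-\epsilon/2$.* By (6), a fixed point of the support lies outside $\mathcal X_0$ with probability at most $e^{-vs_0}$. By Markov's inequality, the failure probability is at most $2e^{-vs_0}/\epsilon$.

3. *Every cell of level $j\ge0$ satisfies $\|p_c-|c|^{-1}\sum_{i\in c}\eta(X_i)\|\le\gamma_0/4$.* The cells do not depend on the labels, and $|c|\ge vs_0/2\ge64/\gamma_0^2$. By Lemma A.2 with $u=\gamma_0/8$, the failure probability is at most $v(J+1)e^{-vs_0\gamma_0^2/64}$.

4. *For all $j$, at most $2vQ_j$ indices $i\le2v$ have $\zeta(\eta(X_i))\le8\gamma_j$.* By (H1), the expected number is at most $vQ_j$. Also $Q_j\ge2s_0$, because $\beta\le D$. The failure probability is at most $(J+1)e^{-2vs_0/3}$.

5. *Every cell of level $0$ satisfies $\mu(V_c)\le4\pi_c$.* This is automatic when $\mu(V_c)\le s_0$. For the other cells, condition on $X_1,\dots,X_v$ and apply Lemma A.1 to the second half of the pool. The failure probability is at most $ve^{-vs_0/8}$.

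By (5), the failure probabilities sum to at most $6w^2e^{-vs_0\gamma_0^2/64}\le\delta/2$. Assume that all five events hold. Event 5 gives (G2) at every level, by additivity.

We claim that $\|\eta(X_i)-\eta(X_{i'})\|\le\gamma_j/2$ whenever $i$ and $i'$ share a cell of level $j$. We argue by induction on $j$. Call a *step* either a move inside a cell of level $j-1$, or a move between a representative and one of its $k_j$ nearest neighbors.

A step of the first kind changes $\eta$ by at most $\gamma_{j-1}/2=\gamma_j/16$, and not at all if $j=0$. A step of the second kind changes $\eta$ by at most $\gamma_j/16$, by event 1 and (6). Every index reaches the representative of its leader $c$ in at most four steps. Indeed, two steps suffice from a cell of $\mathcal N(c)$. From any other cell $c'$ given to $c$, two steps lead into a cell of $\mathcal N(c')\cap\mathcal N(c)$. Two indices of the same cell are therefore at most eight steps apart, which proves the claim.

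With event 3, we get $\|\eta(X_i)-p_c\|\le3\gamma_j/4$ for all $i\in c$. This gives (G1).

By event 1, the points $X_{v+1},\dots,X_{2v}$ lie in $\mathcal X_0$. Hence every point $X_i$ counted in $\pi_c$ satisfies $\zeta(\eta(X_i))\le\zeta(p_c)+2\gamma_j$. Event 4 now gives (G3). $\square$

#### A.2.3 Total error of the inaccurate cells

By construction, the active cells of level $j$ always weigh at most $4C(64\gamma_j)^\beta$ in total. This includes $j=J$, where their weight is one. Let $H_j$ be their number, and let $\Omega_j$ be the sum of their $\omega_c$. Since $\pi_c\ge s_j/4$ and $\gamma_0\le\Delta/512$, we have on every run
$$H_j\le16^{D+1}64^\beta N(\gamma_j),\qquad\Omega_j\le384\cdot64^\beta(\gamma_j/\Delta)^{\beta+1}\le8^{j(\beta+1)}.\tag{7}$$

**Lemma A.6.** *Given any labeled pool, $Z\le\epsilon/96$ with probability at least $1-\delta/2$.*

*Proof.* For an active cell $c$ of level $j$, put
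$$T_c=E_c/\gamma_j,\qquad W_c=\omega_cT_c\mathbb 1_{T_c>1},\qquad\lambda=\Lambda\omega_c.$$
Condition on everything that happened before $c$ was processed. Lemma A.4, applied to both tournaments, gives $\mathbb P(T_c>t)\le e^{-(a_j+\lambda)t}$ for all $t\ge1$. Therefore
$$\mathbb Ee^{\Lambda W_c}-1=(e^\lambda-1)\,\mathbb P(T_c>1)+\int_1^\infty\lambda e^{\lambda t}\,\mathbb P(T_c>t)\,dt\le2\lambda e^{-a_j}.$$
So the running product of the factors $\exp(\Lambda W_c-2\Lambda\omega_ce^{-a_j})$, over the cells processed so far, is a supermartingale. By (7),
$$2\sum_j\Omega_je^{-a_j}\le2e^{-2}\sum_{j\ge0}(8/e^3)^j\le\tfrac12.$$
It follows that $\mathbb E\exp(\Lambda\sum_cW_c)\le e^{\Lambda/2}$, and hence $\mathbb P(\sum_cW_c\ge1)\le e^{-\Lambda/2}=\delta/2$.

If $\sum_cW_c<1$, every inaccurate cell has $\omega_c<1$, so that $W_c=96\pi_cE_c/\epsilon$. Then $Z<\epsilon/96$. $\square$

#### A.2.4 Proof of Theorem 5.1

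By Lemmas A.5 and A.6 and Proposition 5.1, $\mathcal E(\hat f)\le\epsilon$ with probability at least $1-\delta$.

By Lemma A.4, the number of requests is always at most
$$2^{20}\sum_{j=0}^J\kappa(\gamma_j)\big[(a_j+1)H_j+\Lambda\Omega_j\big].$$
Both $N(t)$ and $t\kappa(t)$ are nonincreasing, so $N(\gamma_j)\kappa(\gamma_j)\lesssim8^{-j}N(\Delta)\kappa(\Delta)$. By (7), the terms containing $H_j$ thus sum to $\lesssim N(\Delta)\kappa(\Delta)$.

Since $\Omega_j\le H_j$, (7) also gives $\kappa(\gamma_j)\Omega_j\lesssim\phi(\gamma_j)$. As $\Lambda\le4\log(1/\delta)$, Lemma A.3 bounds the remaining terms by $\lesssim I\log(1/\delta)$. The total is $\lesssim\Psi$. $\square$

### A.3 Detailed proof of Theorem 5.2

The first term of $\Psi$ comes from a hypercube argument, in the spirit of Audibert and Tsybakov (2007) and Minsker (2012). The second comes from a change of measure, as in Kaufmann et al. (2016). We apply it to a single distribution in which all margin scales are present.

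#### A.3.1 The distributions

**The marginal.** Let $\mu$ be the law of $\sum_{q\ge1}3\xi_q4^{-q}$, where the $\xi_q$ are independent fair bits. Place its support $\mathcal X$ on a coordinate axis of $\mathbb R^d$.

A *cylinder of depth $q$* fixes the first $q$ bits. It has mass $2^{-q}$ and diameter $4^{-q}$. If $x$ and $z$ first differ at bit $q$, then $|x-z|\ge2\cdot4^{-q}$, and so
$$\mu(B(x,|x-z|))\ge2^{-q}.\tag{8}$$
Likewise, $2^{-q}\le\mu(\bar B(x,r))\le2^{1-q}$ for $x\in\mathcal X$ and $4^{-q}\le r<4^{1-q}$. Hence $\mu$ is doubling with constant $4$.

The *shell* $S_i$ is the set of points whose first nonzero bit is the $i$-th. It is a cylinder of depth $i$. Put $g_i=(2^{1-i}/C)^{1/\beta}\le1$. Since $\beta<D$, there is $i_0=i_0(D,\beta,L,C)$ such that $g_i\le\frac1{16}$ and $17g_i\le L2^{-i/D}$ for all $i\ge i_0$.

For $i\ge i_0$, let $q_i\ge i$ be the largest integer with $17g_i\le L2^{-q_i/D}$. The *tiles* of $S_i$ are its cylinders of depth $q_i$. There are $2^{q_i-i}\asymp N(g_i)$ of them.

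**The label distributions.** Choose $M'\in\{2,M\}$. Let $u$ be uniform on $\{1,\dots,M'\}$, let $u'$ be uniform on $\{2,\dots,M'\}$, and let $e_y$ be the point mass at $y$. Put $\nu^1(g)=(1-g)u+ge_1$. For $g\le\frac1{16}$ and $2\le y\le M'$, define $\nu^y(g)$ as follows.

- If $M'=2$, then $\nu^2(g)=(1-g)u+ge_2$.
- If $M'\ge3$, then $\nu^y(g)$ gives class $1$ the same probability as $\nu^1(g)$ does. Conditionally on not being $1$, the label has law $(1-8g)u'+8ge_y$.

In the second case, class $1$ is the runner-up, and class $y$ exceeds it by $8g(1-g)(M'-2)/M'-g\ge g$. So in all cases $\nu^y(g)$ has top class $y$ and margin at least $g$. Moreover,
$$\|\nu^y(g)-\nu^1(g)\|\le8g,\qquad\|\nu^1(g)-\nu^1(g')\|\le|g-g'|.\tag{9}$$

Let $\sigma$ assign a class in $\{1,\dots,M'\}$ to every tile. Define $P_\sigma$ by setting $\eta=\nu^{\sigma(G)}(g_i)$ on each tile $G\subset S_i$, $\eta=\nu^1(g_i)$ on each shell with $i<i_0$, and $\eta(0)=u$.

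**Lemma A.7.** *Every $P_\sigma$ belongs to $\mathcal P$.*

*Proof.* Given $t>0$, let $i$ be the first index with $g_i\le t$. The points of margin at most $t$ have mass at most $2^{1-i}=Cg_i^\beta\le Ct^\beta$. This is (H1).

Let $x$ and $z$ first differ at bit $q$. Let $i$ be the smaller of their shell indices, where the point $0$ has index $\infty$ and $g_\infty=0$. By (8), it suffices to show $\|\eta(x)-\eta(z)\|\le L2^{-q/D}$. We may assume $\eta(x)\ne\eta(z)$.

If $i\ge i_0$, then $q\le q_i$, and (9) bounds the difference by $17g_i\le L2^{-q/D}$.

If $i<i_0$, then $q=i$, and (9) bounds the difference by $g_i+8g_{i_0}$. Here $g_i\le2^{(1-i)/D}\le\frac L22^{-i/D}$, because $L\ge4$ and $D\ge1$. Also $8g_{i_0}\le\frac L22^{-i/D}$. This proves (H2). $\square$

#### A.3.2 Information in one request

Put $h(g)=3g^2$ if $M'=2$, and $h(g)=48gb/M$ if $M'=M\ge3$.

**Lemma A.8.** *Let $G$ be a union of tiles of $S_i$ on which $\sigma=1$. Let $\mathbb P_y$ be the law of the learner's observations and random choices when $\sigma$ is set to $y$ on $G$. Let $n_G$ be the number of requests at points of $G$. Then*
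$$\frac1{M'-1}\sum_{y=2}^{M'}\mathrm{KL}(\mathbb P_1,\mathbb P_y)\le h(g_i)\,\mathbb E_1n_G.$$
*If $M'=2$, one may replace $n_G$ by the number of pool points in $G$.*

*Proof.* Write $g=g_i$. If $M'=2$, reveal the label of a point at its first request. Each label revealed in $G$ contributes $g\log\frac{1+g}{1-g}\le3g^2$ to the divergence, and the other labels contribute nothing. The chain rule and data processing give both claims.

Now let $M'=M\ge3$. Condition on the unlabeled pool, the learner's randomness, the labels outside $G$, and the indicators $\mathbb 1_{Y_l=1}$ inside $G$. These have the same law under every $\mathbb P_y$, so it suffices to bound the conditional divergences. The remaining labels are i.i.d., with law $u'$ under $\mathbb P_1$ and law $(1-8g)u'+8ge_y$ under $\mathbb P_y$.

For each remaining index $l$, let $F_l\subset\{2,\dots,M\}$ be the set of labels compatible with the answers. The learner is now deterministic, so a given transcript occurs exactly when $Y_l\in F_l$ for all $l$. Its probability is $\prod_lu'(F_l)$ under $\mathbb P_1$, and
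$$\prod_l\big((1-8g)u'(F_l)+8g\mathbb 1_{y\in F_l}\big)$$
under $\mathbb P_y$. A factor with $y\in F_l$ is at least $u'(F_l)$. Since $-\log(1-8g)\le16g$, we get $\log(d\mathbb P_1/d\mathbb P_y)\le16g\,\#\{l:y\notin F_l\}$. Summing over $y$,
$$\sum_{y\ge2}\mathrm{KL}(\mathbb P_1,\mathbb P_y)\le16g\,\mathbb E_1\sum_l\big(M-1-|F_l|\big).$$

Under $\mathbb P_1$, given the past, $Y_l$ is uniform on the current set $F_l$. A request at $l$ finds the label with probability at most $b/|F_l|$, and otherwise removes at most $b$ candidates. It therefore reduces $|F_l|$ by at most $2b$ in expectation. The right-hand side is thus at most $32gb\,\mathbb E_1n_G$. We conclude using $M-1\ge2M/3$. $\square$

#### A.3.3 Proof of Theorem 5.2

Let $i_1$ be the largest $i$ with $2^{-i}g_i\ge8\epsilon$. Since $2^{-i}g_i=Cg_i^{\beta+1}/2$, we have $g_{i_1}\asymp\Delta$. Choose $\epsilon_0$ so that $i_1\ge i_0$ and $\Gamma\le g_{i_0}$ whenever $\epsilon\le\epsilon_0$. For a cylinder $G$, let $U_G$ be the fraction of its mass on which $\hat f=1$.

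**The main term.** Let $H$ be the number of tiles of $S_{i_1}$, and write $h=h(g_{i_1})$. On these tiles, draw the values $\sigma(G)$ independently: $\sigma(G)=1$ with probability $\frac12$, and otherwise $\sigma(G)\sim u'$. Put $\sigma=1$ on all other tiles. Let $F$ be the fraction of $S_{i_1}$ on which $\hat f$ differs from the Bayes label.

We have $\mathcal E(\hat f)\ge8\epsilon F$. Correctness therefore gives $\mathbb EF\le\frac18+\delta\le\frac14$.

On a tile $G$, the wrongly labeled fraction is $1-U_G$ if $\sigma(G)=1$, and at least $U_G$ otherwise. Condition on the values of $\sigma$ on the other tiles. By Pinsker's inequality, Jensen's inequality and Lemma A.8, the expected fraction is at least
$$\tfrac12\Big(1-\sqrt{h\,\mathbb E_1n_G/2}\Big).$$
Now average over the other tiles, and then over $G$. Since $\mathbb E[n_G\mid\sigma(G)=1]\le2\mathbb En_G$ and $\sum_Gn_G\le n$, Jensen's inequality gives $\mathbb EF\ge\frac12\big(1-\sqrt{hn/H}\big)$. Hence
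$$n\ge\frac H{4h}\gtrsim\frac{N(\Delta)}{h(g_{i_1})}.\tag{10}$$

For $M'=2$, the same argument applies with $n$ replaced by $w2^{-i_1}$, the expected number of pool points in $S_{i_1}$. This yields $w\ge2^{q_{i_1}}/(12g_{i_1}^2)\gtrsim L^D\Delta^{-D-2}$.

**The confidence term.** For $i_0\le i\le i_1$, let $q_i'$ be the largest integer $q\le q_i$ with $2^{-q}g_i\ge4\epsilon$. Then $q_i'\ge i$. Split $S_i$ into its cylinders of depth $q_i'$, called *blocks*. Each block is a union of tiles, and the number of blocks is
$$2^{q_i'-i}\asymp\min\{N(g_i),(g_i/\Delta)^{\beta+1}\}.$$

Take $\sigma\equiv1$, so that the measure $\mathbb P_1$ of Lemma A.8 is the same for all blocks. Mislabeling half of a block costs at least $2\epsilon$. For each block $G$, correctness thus gives $\mathbb P_1(U_G>\frac12)\ge1-\delta$, and $\mathbb P_y(U_G>\frac12)\le\delta$ for $y\ge2$. By data processing, and since $\delta\le\frac18$,
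$$\mathrm{KL}(\mathbb P_1,\mathbb P_y)\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac12\log\frac1\delta.$$
Lemma A.8 gives $\mathbb E_1n_G\ge\log(1/\delta)/(2h(g_i))$. The blocks of all these shells are disjoint, so
$$n\gtrsim\log\frac1\delta\,\sum_{i=i_0}^{i_1}\frac{\min\{N(g_i),(g_i/\Delta)^{\beta+1}\}}{h(g_i)}.\tag{11}$$

**Conclusion.** Add (10) and (11) over $M'\in\{2,M\}$. If $M\ge3$, the two values of $1/h(g)$ sum to at least $\kappa(g)/48$. If $M=2$, then $1/h(g)\ge\kappa(g)/9$. In both cases,
$$n\gtrsim N(\Delta)\kappa(\Delta)+\log\frac1\delta\,\sum_{i=i_0}^{i_1}\phi(g_i).$$
Since $g_{i_1}\asymp\Delta$ and $g_{i_0}\ge\Gamma$, Lemma A.3 with $\varrho=2^{1/\beta}$ shows that the last sum is of order $I$. Therefore $n\gtrsim\Psi$. $\square$
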